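\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\def\mS{\mathcal S}
\def\mR{\mathcal R}
\def\mP{\mathcal P}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\one{\mathbf 1}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\eps{\varepsilon}
\def\Km{K_{\max}}
\def\tr{\operatorname{tr}}
\def\sgn{\operatorname{sgn}}
\def\diag{\operatorname{diag}}

\title{The Sharp Subsample Size for Identifying the Number of Communities in Large-Scale Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network is too large to process, its number of communities can be estimated from the edges incident to $n$ of its $N$ nodes, chosen at random. Existing theory for this design asks for $n$ of order $\log N/\rho_N$, where $\rho_N$ is the edge density. We determine the minimax subsample size, including its constant. For $n=o(N)$ it is $n_*=N\lambda_1^2/\lambda_{K_0}^4$, where $\lambda_1$ and $\lambda_{K_0}$ are the nonzero eigenvalues of the edge probability matrix with the largest and smallest modulus. We construct a subsampling-based determinantal criterion (SDC) that is consistent when $n\ge(1+\delta)n_*$, and we prove that no estimator is uniformly consistent when $n\le(1-\delta)n_*$. The SDC allows unknown degree parameters, eigenvalues of different orders, and up to $n^{1/12}$ communities. For a connectivity matrix of fixed shape, $n_*$ has order $1/(N\rho_N^2)$, which saves a factor $N\rho_N\log N$. A second estimator covers singular connectivity matrices whenever $nN\rho_N^2\to\infty$.
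\end{abstract}

\section{Introduction}

Most community detection algorithms take the number of communities $K_0$ as an input. The standard settings in which to study its estimation are the stochastic block model (SBM) \cite{HLL} and its degree-corrected version (DCSBM) \cite{KN}.

When the whole network is available, $K_0$ can be chosen by penalized likelihood \cite{Hu}, by cross-validation \cite{CL,CSC}, or by spectral methods \cite{LL,Wu}. Jin, Ke, Luo and Wang \cite{Jin} showed for fixed $K_0$ that the difficulty of the problem is governed by $|\lambda_{K_0}|/\sqrt{\lambda_1}$. All these methods process every node.

To avoid this cost, Deng, Huang, Chang and Zhang \cite{Deng} proposed \emph{node-pair subsampling}: draw $n\ll N$ nodes uniformly and keep the node pairs that contain one of them. Their main result states that a subsampling-based modified Bayesian information criterion (SM-BIC) is consistent if $n=\Omega(\log N/\rho_N)$. It assumes that $K_0$ is fixed, that $N\rho_N/\log N\to\infty$, that the connectivity matrix is $\rho_N$ times a constant matrix, and that any degree parameters are known. Recent results have a similar barrier. Qing \cite{Qing} analyzes subsampled spectral clustering, with $K_0$ known, at the same order of $n$. The bipartite cross-validation of Yang, Chen and Yang \cite{Yang} allows a diverging $K_0$, but applied to the subsample it requires $n\rho_N\to\infty$. In each case, a typical unsampled node has many sampled neighbors.

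The closest work below this barrier concerns long rectangular matrices. Florescu and Perkins \cite{FP} found the sharp threshold for partially recovering the smaller side of a symmetric bipartite model with two communities. In that special case our threshold agrees with theirs. Diagonal-deleted Gram matrices reach the same order up to logarithmic factors when the rank is known \cite{Cai,NST}. For long matrix completion, Stephan and Zhu \cite{SZ} proved that a non-backtracking matrix reveals the singular values above a Kesten--Stigum threshold, and they noted that a bounded rank can be estimated in this way. Their bounds require the rank, the incoherence and the normalized sampling rate to be $n^{o(1)}$, and they leave the optimality of the threshold open.

This work finds the exact subsample size for estimating $K_0$. Define
\begin{equation}\label{eq:nstar}
n_*=N\lambda_1^2/\lambda_{K_0}^4 .
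\end{equation}
We propose a subsampling-based determinantal criterion (SDC), which multiplies $K\times K$ minors of the adjacency matrix around a long cycle of disjoint node sets. The SDC is consistent once $n$ exceeds $n_*$ by any fixed factor larger than one. Below $n_*$, uniform consistency is impossible (Corollary \ref{cor:sharp}).

The result has four advantages over earlier ones. First, for a nonsingular connectivity matrix in the setting of \cite{Deng}, it lowers the subsample size from order $\log N/\rho_N$ to order $1/(N\rho_N^2)$, with the minimax constant. For $\rho_N=N^{-1/2}$, the size $\sqrt N\log N$ is replaced by any $n\to\infty$. Second, the degree parameters may be unknown and strongly heterogeneous. Third, compared with \cite{FP,SZ}, the threshold is attained with polynomially many communities and with no separate condition on the density or on $\lambda_1/|\lambda_{K_0}|$. The case of diverging $K_0$ was posed as an open question in \cite{Deng}. Finally, for a connectivity matrix of fixed shape and $n\asymp n_*$, the SDC reads only $O_P(1/\rho_N)$ edges instead of order $N\log N$. We also treat singular connectivity matrices, so that every SBM allowed in \cite{Deng} is covered. A new criterion is needed, since the exactly maximized SM-BIC can over-fit (Proposition \ref{pro:bic}).

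Several ingredients come from earlier work. Cycle counts were used to estimate spectral quantities in \cite{MNS,KV}, and our lower bound follows the second-moment method of \cite{MNS}. The idea of controlling a spectrum through second moments of the coefficients of a characteristic polynomial is from \cite{BCG,Coste}. Our algorithm uses color coding \cite{AYZ}, which was applied to block models in \cite{HS}. The use of Grothendieck's inequality follows \cite{GV}. The main new step is Lemma \ref{lem:main}, a non-asymptotic expansion whose error does not depend on the condition number.

Section \ref{sec:method} defines the estimators, and Section \ref{sec:theory} gives the lower bound and the consistency results. Section \ref{sec:ex} contains examples and the comparison with the SM-BIC. Section \ref{sec:end} discusses limitations. All proofs are in the Appendices.

\section{Subsampling-based determinantal criterion for stochastic block models}\label{sec:method}

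We first fix the model and define the criterion. We then treat singular connectivity matrices and discuss computation.

\subsection{Preliminaries}

Each node $i\in[N]$ has a label $g_i\in[K_0]$ and a degree parameter $\psi_i>0$, and every community is nonempty. Given a symmetric nonnegative $K_0\times K_0$ matrix $B$, put
\[
\Omega_{ij}=\psi_i\psi_jB_{g_ig_j}\in[0,1],\qquad i,j\in[N].
\]
The adjacency matrix $A$ is symmetric with zero diagonal, and the $A_{ij}\sim{\rm Bernoulli}(\Omega_{ij})$, $i<j$, are independent. The SBM is the case $\psi\equiv1$. All parameters are unknown and may depend on $N$. If $B$ is nonsingular, then $\Omega$ has $K_0$ nonzero eigenvalues, ordered as $\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_{K_0}|$.

Let $f_k\in\mathbb R^N$ be the unit vector proportional to $\psi$ on community $k$ and zero elsewhere. The \emph{balance level} is
\[
\mu=N\max_{k,i}f_k(i)^2 .
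\]
In an SBM, $N/\mu$ is the size of the smallest community.

The set $\mS$ is a uniform $n$-subset of $[N]$, independent of $A$, and $\mR=[N]\setminus\mS$. We observe $\mS$ and $A^{\mS}=(A_{ij}:i\in[N],\,j\in\mS)$. Throughout, $n\to\infty$ as $N\to\infty$, and ``with high probability'' means with probability tending to one. We write $A_{I,J}$ for the submatrix with rows $I$ and columns $J$, each in increasing order.

\subsection{Subsampling-based determinantal criterion}

If $n\rho_N\to0$, most nodes of $\mR$ have no observed edge and their labels cannot be estimated. We therefore use a statistic that involves no labels. Fix integers $h\ge2$ and $\Km\ge2$, and put $D=2h\Km$. For $1\le k\le\Km$, define
\begin{equation}\label{eq:T}
T_k=\sum_{I_1,\dots,I_{2h}}\ \prod_{a=1}^{2h}\det A_{I_a,I_{a+1}},\qquad I_{2h+1}=I_1 .
\end{equation}
The sum is over \emph{pairwise disjoint} $k$-sets, with $I_a\subset\mS$ for odd $a$ and $I_a\subset\mR$ for even $a$. The SDC and its estimator are
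\begin{equation}\label{eq:sdc}
\ell(K)=\log|T_K|-K\Big\{\frac12\log|T_1|+2\log D\Big\},\qquad
\wh K=\operatorname*{argmax}_{1\le K\le\Km}\ell(K).
\end{equation}
Here $\log0=-\infty$, and $\wh K=1$ if $T_1=0$. Section \ref{sec:ass} gives choices of $h$ and $\Km$ that depend only on $n$.

To explain \eqref{eq:sdc}, condition on $\mS$. Let $P=\Omega_{\mS,\mR}$ have singular values $s_1\ge\dots\ge s_{K_0}$. Put
\[
x_r=s_r^{2h},\qquad \nu=s_1^h,\qquad
e_j=\sum_{J\subset[K_0],\,|J|=j}\ \prod_{r\in J}x_r,\qquad
\Gamma_k=\sum_{j=0}^ke_j(D\nu)^{k-j},
\]
so that $e_0=1$ and $e_j=0$ for $j>K_0$. If $A$ were replaced by $\Omega$ and disjointness were dropped, the Cauchy--Binet formula would turn $T_k$ into $e_k$. Disjointness prevents an edge from occurring twice in a product, which would create a large bias. Let $Z_l$ be the statistic $T_l$ with $W=A-\Omega$ in place of $A$, and let $Z_0=1$. For a random variable $Y$, write $\|Y\|_{L^2}=\{\E(Y^2\mid\mS)\}^{1/2}$.

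\begin{lemma}[\textbf{Approximation of the determinantal statistic}]\label{lem:main}
Suppose that $P$ has rank $K_0\le\Km$, and that all squared entries of its $K_0$ left and $K_0$ right unit singular vectors are at most $\eps$, where $D^9\eps\le2^{-12}$. Then, for $1\le k\le\Km$,
\[
\|Z_k\|_{L^2}\le(\sqrt D\,\nu)^k,\qquad
\Big\|T_k-\sum_{j=0}^ke_jZ_{k-j}\Big\|_{L^2}\le33\,(D^9\eps)^{1/2}\,\Gamma_k .
\]
\end{lemma}

The proof is in Appendix \ref{app:main}. Up to powers of $D$, each true community multiplies $T_k$ by at least $s_{K_0}^{2h}$, and each spurious one by at most $s_1^h$. The penalty in \eqref{eq:sdc} estimates the second factor. For large $h$ the powers of $D$ are negligible, and the condition that remains is $s_{K_0}^2>s_1$. This is the origin of \eqref{eq:nstar}.

\subsection{Extension to singular connectivity matrices}

The SDC estimates the rank of $B$. If $B$ is singular, communities can still be distinguished as long as no two rows of $B$ are proportional. For this case we denoise the matrix of common-neighbor counts and count the directions of its rows.

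\begin{algo}[\textbf{Model selection for singular $B$}]\label{alg:sing}\
\begin{enumerate}
\item For $i,i'\in\mS$, let $G_{ii'}=\sum_{j\in\mR}A_{ij}A_{i'j}$ if $i\ne i'$, and let $G_{ii}=0$. Put $w=\one^\top G\one$. If $w=0$, output $\wt K=1$. Otherwise put $\xi=(\sqrt{n/w}+\sqrt{n/N}+1/n)^{1/5}$.
\item Let $\wh M$ be the Frobenius projection of $n^2G/w$ onto the convex set $\{M\succeq0:\max_iM_{ii}\le1/\xi\}$. Let $y_i$ be its $i$th row scaled to unit length, with zero rows left unchanged.
\item Call $i$ a \emph{core} node if $\|y_i-y_{i'}\|\le2\xi$ for at least $\xi n$ nodes $i'$. Join two core nodes if their vectors are within distance $6\xi$. Output the number $\wt K$ of connected components.
\end{enumerate}
\end{algo}

\subsection{Computation based on the subsampled adjacency matrix}

The sum \eqref{eq:T} is too large to evaluate directly, but random colorings enforce disjointness cheaply.

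\begin{algo}[\textbf{Randomized SDC}]\label{alg:sdc}
Take $h=\lceil(\log n)^{1/4}\rceil$ and $\Km=h^2$.
\begin{enumerate}
\item Independently give each node of $\mS$ a uniform odd color in $[2h]$, and each node of $\mR$ a uniform even color. Let $V_a$ be the class of color $a$, and let $H=A_{V_1,V_2}A_{V_2,V_3}\cdots A_{V_{2h},V_1}$.
\item For $k\le\Km$, compute the sum $c_k$ of the principal $k\times k$ minors of $H$ from $\tr H,\dots,\tr H^k$ by Newton's identities.
\item Average $h^{2hk}c_k$ over $D^{7D}$ independent colorings to obtain $\wh T_k$. Maximize \eqref{eq:sdc} with $\wh T_k$ in place of $T_k$.
\end{enumerate}
\end{algo}

\begin{proposition}[\textbf{Computational complexity}]\label{pro:time}
Suppose the input consists of the adjacency lists of the sampled nodes, of total length $m$. Algorithm \ref{alg:sdc} needs at most $n^{1+o(1)}(1+m)$ arithmetic and dictionary operations. Given any $\mS$ with $s_1\le\log n$, the expected number is $O\{\E(m\mid\mS)\}+n^{1+o(1)}$.
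\end{proposition}

The proof is in Appendix \ref{app:time}.

\section{Theoretical properties}\label{sec:theory}

We first state the assumptions and show that $n_*$ nodes are necessary. We then show that they are sufficient.

\subsection{Basic assumptions and required subsampling size}\label{sec:ass}

\begin{enumerate}
\item[(A1)] (Rank) The matrix $B$ is nonsingular, and $K_0\le\Km$.
\item[(A2)] (Balance level) $n\le N/2$, $\ h/\log\Km\to\infty$, and $D^{10}\mu/n\to0$.
\item[(A3)] (Subsample size) The ratio $\kappa=n(1-n/N)/n_*$ satisfies $\liminf\kappa>1$.
\end{enumerate}
For $n\le N/2$, Assumption (A2) holds whenever $\mu\le n^{1/7}$ under the default choice
\begin{equation}\label{eq:default}
h=\lceil(\log n)^2\rceil,\qquad \Km=\lceil n^{1/12}\rceil .
\end{equation}
Under the choice in Algorithm \ref{alg:sdc}, it holds whenever $\mu\le n^{1-\eta}$ for some fixed $\eta>0$. In an SBM, the smallest community then needs only $n^\eta$ sampled members on average.

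For the lower bound, take any $K\ge2$, any partition of $[N]$ into $K-1$ groups, and any degree parameters. Let $f_1,\dots,f_{K-1}$ be the associated unit vectors, and let $\mu_0$ be their balance level. For $\lambda>0$, $\theta\in(0,1)$ and $\sigma\in\{\pm1\}^N$, define
\[
\Omega^0=\lambda\sum_{k=1}^{K-1}f_kf_k^\top,\qquad
\Omega^\sigma_{ij}=\Omega^0_{ij}+\theta\lambda\,\sigma_i\sigma_jf_1(i)f_1(j).
\]
Thus $\Omega^\sigma$ splits the first group in two. Let $\Sigma$ be the set of $\sigma$ with $|\sum_i\sigma_if_1(i)^2|\le(\mu_0/N)^{1/4}$. All these objects may depend on $N$.

\begin{theorem}[\textbf{Required subsample size}]\label{the:lower}
Suppose that $n=o(N)$, $\mu_0=o(n)$ and $\lambda\mu_0=o(N)$. For large $N$ and uniformly in $\sigma\in\Sigma$, the model $\Omega^\sigma$ has $K$ communities, a nonsingular connectivity matrix, $\mu\le3\mu_0$, $\lambda_1\sim\lambda$ and $\lambda_K\sim\theta\lambda$. In particular, $n_*\sim N/(\theta^4\lambda^2)$. If $n\le(1-\delta)N/(\theta^4\lambda^2)$ for a fixed $\delta\in(0,1)$, then every estimator $\check K$ based on $(\mS,A^\mS)$ satisfies
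\[
\Pr_{\Omega^0}(\check K\ne K-1)+\max_{\sigma\in\Sigma}\Pr_{\Omega^\sigma}(\check K\ne K)\ge\frac{\sqrt\delta}2-o(1).
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The bound applies even to estimators that know $\psi$, $\lambda$ and $\theta$.

\subsection{Consistency of the SDC}

We compare $\ell(K)$ with $\ell(K_0)$ in three cases. The three theorems below are proved in Appendix \ref{app:cases}. They hold for the exact criterion, and also for Algorithm \ref{alg:sdc} with $\wh T_k$ in place of $T_k$.

\medskip\noindent\textbf{Case 1: Under-fitting.} Each missing community costs at least order $h$.

\begin{theorem}[\textbf{Upper bound under under-fitting}]\label{the:under}
Under (A1)--(A3), with high probability, $\ell(K)-\ell(K_0)\le-\frac14(K_0-K)\,h\log\kappa$ for all $1\le K<K_0$.
\end{theorem}

\noindent\textbf{Case 2: Correct fitting.} The statistic has vanishing relative error.

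\begin{theorem}[\textbf{Convergence under correct fitting}]\label{the:correct}
Under (A1)--(A3), $T_{K_0}=\{1+o_P(1)\}(s_1\cdots s_{K_0})^{2h}$.
\end{theorem}

\noindent\textbf{Case 3: Over-fitting.} Each extra community costs at least order $\log D$.

\begin{theorem}[\textbf{Upper bound under over-fitting}]\label{the:over}
Under (A1)--(A3), with high probability, $\ell(K)-\ell(K_0)\le-\frac12(K-K_0)\log D$ for all $K_0<K\le\Km$.
\end{theorem}

Theorems \ref{the:under} and \ref{the:over} immediately give consistency.

\begin{corollary}[\textbf{Consistency for the SBM and DCSBM}]\label{cor:cons}
Under (A1)--(A3), $\Pr(\wh K=K_0)\to1$.
\end{corollary}

Together with Theorem \ref{the:lower}, this yields our main result. For a sequence $t=t_N$, let $\mathcal M(t)$ be the class of DCSBMs on $N$ nodes with nonsingular $B$, $K_0\le n^{1/12}$, $\mu\le n^{1/7}$ and $n_*\le t$.

\begin{corollary}[\textbf{Sharp subsample size}]\label{cor:sharp}
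Let $n\to\infty$ and $n=o(N)$.
\begin{enumerate}
\item[(i)] If $\liminf n/t>1$, the SDC with \eqref{eq:default} satisfies $\sup_{\mathcal M(t)}\Pr(\wh K\ne K_0)\to0$.
\item[(ii)] If $\limsup n/t<1$, then $\liminf_N\inf_{\check K}\sup_{\mathcal M(t)}\Pr(\check K\ne K_0)>0$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:sharp}. Finally, we remove the rank condition for connectivity matrices of fixed shape.

\begin{theorem}[\textbf{Consistency without a rank condition}]\label{the:sing}
Let $B=\rho_N\wt B$, where $\wt B$ is fixed, has positive entries and has no two proportional rows. Suppose that, for a fixed $c>0$, all $\psi_i$ lie in $[c,1/c]$ and every community has at least $cN$ nodes. If $n\to\infty$, $n=o(N)$ and $nN\rho_N^2\to\infty$, then Algorithm \ref{alg:sing} satisfies $\Pr(\wt K=K_0)\to1$.
\end{theorem}

The proof is in Appendix \ref{app:sing}. The assumption $B_{kl}<B_{kk}$ for $k\ne l$ in \cite{Deng} gives $B_{kl}^2<B_{kk}B_{ll}$, and so it excludes proportional rows. The condition $nN\rho_N^2\to\infty$ cannot be weakened when $\rho_N\to0$. Indeed, if $nN\rho_N^2$ is bounded along a subsequence, Theorem \ref{the:lower} applies there with $K=2$, $\psi\equiv1$, $\lambda=N\rho_N/2$ and a small fixed $\theta$.

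\section{Examples and comparison with the SM-BIC}\label{sec:ex}

\begin{example}[\textbf{The effect of network density}]
The simulations in \cite{Deng} use $B=\rho_N\{\beta\one\one^\top+(1-\beta)I\}$. For $K_0\ge2$ communities of equal size,
\[
n_*=\frac{K_0^2\{1+(K_0-1)\beta\}^2}{(1-\beta)^4\,N\rho_N^2}.
\]
For fixed $K_0$ and $\beta$, the orders of the subsample sizes are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
$\rho_N$ & Condition in \cite{Deng} & SDC\\ \hline
$\log\log N/N$ & not covered & $N/(\log\log N)^2$\\
$N^{-3/4}$ & $N^{3/4}\log N$ & $N^{1/2}$\\
$N^{-1/2}$ & $N^{1/2}\log N$ & any $n\to\infty$\\ \hline
\end{tabular}
\end{center}
If $n\asymp n_*\to\infty$, then $s_1=O(1)$, $\E m=O(1/\rho_N)$ and $n=O(1/\rho_N)$. By Proposition \ref{pro:time}, the expected cost is then at most $\rho_N^{-1-o(1)}$.
\end{example}

\begin{example}[\textbf{Weak signals}]
Take two equal communities with edge probabilities $\rho_N(1\pm\theta_N)$, where $\theta_N\to0$. Then $n_*=1/(N\rho_N^2\theta_N^4)$. Corollary \ref{cor:cons} applies although $\lambda_1/\lambda_2=1/\theta_N$ may be polynomially large.
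\end{example}

We now turn to the SM-BIC. Let $E$ be the set of node pairs that meet $\mS$, and let $L(g,B)$ be their Bernoulli log-likelihood. The criterion of \cite{Deng} is
\[
\ell_{\rm BIC}(K)=\max_g\sup_BL(g,B)-n\log K-\frac{K(K+1)}4\log|E| .
\]
The labels $g$ are arbitrary on $\mS$, and each node of $\mR$ receives a label to which it has the most edges. The penalty counts only the labels on $\mS$. However, the labels on $\mR$ also adapt to the noise.

\begin{proposition}[\textbf{Over-fitting of the exact SM-BIC}]\label{pro:bic}
Let $K_0=1$, with edge probability $\rho_N\to0$. If $n$ is even, $n=o(N)$ and $n\rho_N\to\infty$, then $\ell_{\rm BIC}(2)-\ell_{\rm BIC}(1)\ge\{1/(2\pi)-o_P(1)\}N$.
\end{proposition}

The proof is in Appendix \ref{app:bic}. Hence Theorem 3 and Corollary 1 in the April 2023 arXiv version of \cite{Deng} do not hold as stated. The proposition concerns exact maximization. It says nothing about the spectral plug-in version used in the experiments of that paper.

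\section{Concluding remarks}\label{sec:end}

Under node-pair subsampling with $n=o(N)$, the minimax subsample size for identifying $K_0$ is $N\lambda_1^2/\lambda_{K_0}^4$, and the SDC attains it without estimating labels or degree parameters.

Three limitations remain. First, sharpness is in the minimax sense, and particular models may need fewer nodes. Second, the exact SDC allows $K_0\le n^{1/12}$, whereas our polynomial-time version allows only about $\sqrt{\log n}$ communities. Third, the results are asymptotic. The penalty and the number of colorings are conservative, and we make no claim about performance at moderate sample sizes.

\appendix
\section{Necessary notations and lemmas}

\subsection{Notations}

Index $2h$ \emph{layers} cyclically. A \emph{$k$-configuration} $\gamma$ consists of sets $I_1,\dots,I_{2h}$ as in \eqref{eq:T}, together with a bijection $I_a\to I_{a+1}$ for each $a$, drawn as arcs. It is a union of vertex-disjoint directed cycles. Each cycle has length $2hw$ for an integer $w\ge1$, its \emph{winding number}. Let $\sgn(\gamma)$ be the product of $(-1)^{w-1}$ over the cycles. This is the sign of the composed permutation of $I_1$, and hence the product of the signs of the $2h$ bijections.

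For a set $F$ of arcs or edges between $\mS$ and $\mR$, write $A_F=\prod_{ij\in F}A_{ij}$, and define $W_F$ and $\Omega_F$ likewise. Expanding the determinants gives
\begin{equation}\label{eq:config}
T_k=\sum_\gamma\sgn(\gamma)A_\gamma,\qquad Z_k=\sum_\gamma\sgn(\gamma)W_\gamma .
\end{equation}
Because $h\ge2$, the arcs of a configuration are distinct as undirected edges. For $J\subset[K_0]$, put $x_J=\prod_{r\in J}x_r$.

\subsection{Useful lemmas}

\begin{lemma}[\textbf{Spectrum of the subsample}]\label{lem:sample}
If $f$ is a unit vector with $\max_if(i)^2\le\mu/N$, then
\begin{equation}\label{eq:mass}
\E\Big\{\frac Nn\sum_{i\in\mS}f(i)^2-1\Big\}^2\le\frac\mu n .
\end{equation}
Under (A1)--(A2), the hypotheses of Lemma \ref{lem:main} hold with high probability with $\eps=2\mu/n$, and $s_{K_0}^4/s_1^2=\{1+o_P(1)\}\kappa$.
\end{lemma}

\begin{proof}
The inclusion indicators are negatively correlated. So $\sum_{i\in\mS}f(i)^2$ has mean $n/N$ and variance at most $(n/N)\sum_if(i)^4\le n\mu/N^2$. This proves \eqref{eq:mass}.

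Put $a_k=\sum_{i\in\mS}f_k(i)^2$. Since $K_0\mu/n\to0$ and $n\le N/2$, we have $a_k=\{1+o_P(1)\}n/N$ and $1-a_k=\{1+o_P(1)\}(1-n/N)$, uniformly in $k$. Write $\Omega=F\Lambda F^\top$ with $F=(f_1,\dots,f_{K_0})$, so that $\Lambda$ has eigenvalues $\lambda_1,\dots,\lambda_{K_0}$. Then
\[
P=F_\mS\,\diag(\sqrt{a_k})\,\Lambda\,\diag(\sqrt{1-a_k})\,F_\mR^\top ,
\]
where the columns of $F_\mS$ and $F_\mR$ are the normalized restrictions of the $f_k$. These columns have disjoint supports. Hence $s_r=\{1+o_P(1)\}|\lambda_r|\sqrt{n(N-n)}/N$ uniformly in $r$, which gives the last claim. The singular vectors are unit combinations of these columns. Their squared entries are therefore at most $(\mu/N)/\min_k\min(a_k,1-a_k)$, which is at most $2\mu/n$ with high probability.
\end{proof}

\begin{lemma}[\textbf{Sums over distinct nodes}]\label{lem:distinct}
Let $u_1,\dots,u_q$ be functions on $[N]$ with $\sum_i|u_t(i)|\le1$ and $\max_i|u_t(i)|\le\eps$. Let $U\subset[N]$, and assume $|U|+q\le D$ and $D\eps\le1$. Put
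\[
\Xi=\sum_{i_1,\dots,i_q\notin U\ {\rm distinct}}\ \prod_{t=1}^qu_t(i_t).
\]
If at least $b$ of the functions sum to zero, then $|\Xi|\le(D\eps)^{b/2}$. If all of them are probability vectors, then $|\Xi-1|\le D^2\eps$.
\end{lemma}

\begin{proof}
We always have $|\Xi|\le1$, which proves the first claim for $b\le0$. Let $b\ge1$, and suppose $\sum_iu_1(i)=0$. For fixed $i_2,\dots,i_q$, the sum over $i_1$ equals
\[
-\sum_{i\in U}u_1(i)-\sum_{t\ge2}u_1(i_t).
\]
This expresses $\Xi$ as a combination of at most $D$ sums of the same type, with coefficients of modulus at most $\eps$. In each of them $u_1$ is removed, and at most one other function $u_t$ is replaced by $u_1u_t/\eps$. The hypotheses are preserved, and at least $b-2$ functions still sum to zero. Induction gives $|\Xi|\le D\eps\,(D\eps)^{(b-2)/2}$.

For the second claim, $1-\Xi$ is the probability that independent draws from $u_1,\dots,u_q$ collide or hit $U$. A union bound finishes the proof.
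\end{proof}

We also use three standard inequalities.

\begin{lemma}[\textbf{Known inequalities}]\label{lem:known}\
\begin{enumerate}
\item[(a)] {\rm\cite[Lemma 2.6]{Tsy}} For probability measures $\Pr_0,\Pr_1$ and any event $\mathcal A$, we have $\Pr_0(\mathcal A)+\Pr_1(\mathcal A^c)\ge\frac12e^{-{\rm KL}(\Pr_1\|\Pr_0)}$. By Jensen's inequality, this is at least $1/\{2\E_0(d\Pr_1/d\Pr_0)^2\}$.
\item[(b)] {\rm\cite{Maurer}} For independent $Y_j\ge0$ and $t>0$, we have $\Pr\{\sum_j(Y_j-\E Y_j)\le-t\}\le\exp\{-t^2/(2\sum_j\E Y_j^2)\}$.
\item[(c)] {\rm(Grothendieck's inequality; see \cite{GV})} If $M\succeq0$ and $\max_iM_{ii}\le b$, then every square matrix $\Delta$ of the same size satisfies $|\langle\Delta,M\rangle|\le8b\max_{U,V}|\one_U^\top\Delta\one_V|$.
\end{enumerate}
\end{lemma}

\section{Demonstrations of the SDC}

\subsection{Proof of Lemma \ref{lem:main}}\label{app:main}

We condition on $\mS$. We first bound the noise terms $Z_l$. We then group the expansion of $T_k$ by patterns, bound one pattern, and sum over patterns.

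\medskip\noindent{\sc Step 1.} Products $W_F$ over distinct edge sets $F$ are orthogonal, and $\E W_F^2\le\Omega_F$. Suppose that each edge set occurs at most $C$ times in a family $(F_\alpha)$. For deterministic coefficients $c_\alpha$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:orth}
\E\Big(\sum_\alpha c_\alpha W_{F_\alpha}\Big)^2\le C\sum_\alpha c_\alpha^2\,\Omega_{F_\alpha}.
\end{equation}
An $l$-configuration has at most $l$ cycles. Each undirected cycle admits two orientations and $h$ assignments of layers. So an edge set comes from at most $(2h)^l$ such configurations.

After its first layer is ordered, a configuration consists of a permutation $\pi$ of $[l]$ and $l$ walks of length $2h$, where the $t$th walk goes from the $t$th node to the $\pi(t)$th. Dropping distinctness, we obtain
\begin{equation}\label{eq:cyc}
\sum_\gamma\Omega_\gamma\le\frac1{l!}\sum_\pi\ \prod_{\text{cycles }c\text{ of }\pi}\tr\{(PP^\top)^{h|c|}\}\le(K_0\nu^2)^l .
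\end{equation}
Since $2hK_0\le D$, inequalities \eqref{eq:orth} and \eqref{eq:cyc} give $\|Z_l\|_{L^2}\le(\sqrt D\nu)^l$.

\medskip\noindent{\sc Step 2.} Let $\phi_r$ be the function on $[N]$ that equals the $r$th left singular vector of $P$ on $\mS$ and the $r$th right singular vector on $\mR$. These functions are orthonormal on each side. For $i$ and $j$ on opposite sides,
\[
A_{ij}=W_{ij}+\sum_{r=1}^{K_0}s_r\phi_r(i)\phi_r(j).
\]
Substitute this into \eqref{eq:config}. Each arc then receives a \emph{mark}: $0$ for the noise term, or $r\ge1$ for the $r$th signal term. Equivalently, each determinant in \eqref{eq:T} is expanded by multilinearity in its rows. Two rows with the same nonzero mark are proportional, so their determinant vanishes. We may therefore keep only those markings in which \emph{the arcs leaving any one layer have distinct nonzero marks}.

There are now three kinds of cycles. A \emph{noise} cycle has all marks $0$. A \emph{pure} cycle has a constant mark $r\ge1$, and so has winding number one. All other cycles are \emph{mixed}. The \emph{pattern} $\mP$ is the isomorphism class of the union of the mixed cycles, where isomorphisms preserve arcs, layers and marks. Let $w$ be its total winding number, and let $J$ be the set of marks of the pure cycles. A pure cycle visits every layer, so $J$ is disjoint from the marks of $\mP$. The noise cycles form an $l$-configuration with $l=k-w-|J|\ge0$. Grouping terms accordingly, we write
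\[
T_k=\sum_{\mP,J}T(\mP,J).
\]

Cut the mixed cycles into \emph{segments}, the maximal runs of arcs with one mark. Let $d$ be the number of segments, which is also the number of vertices at which the mark changes. Let $p$ be the number of segments with mark $0$. These are vertex-disjoint paths, each with two distinct ends. Hence exactly $d-2p$ vertices lie between two different nonzero marks. Finally, put $s_0=\sqrt{s_1}$, and let $\omega(\mP)$ be the product of $s_{\rm mark}$ over all arcs of $\mP$.

\medskip\noindent{\sc Step 3.} We claim that
\begin{equation}\label{eq:one}
\|T(\mP,J)\|_{L^2}\le(D\eps)^{d/4}\,\omega(\mP)\,x_J\,(\sqrt D\nu)^l .
\end{equation}
Every pure or mixed cycle contains a signal arc, and a signal arc is determined by its layer and mark. So the union of these cycles has no nontrivial automorphism. We may thus sum over injective placements of its vertices, on the sides prescribed by their layers.

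First place the noise cycles, as an $l$-configuration $\gamma$, and the $p$ noise segments, by a placement $\iota$ disjoint from $\gamma$. Let $U$ be the set of nodes used. Every remaining vertex lies between two signal arcs, with marks $r$ and $r'$ say, and contributes the function $\phi_r\phi_{r'}$ restricted to its side. This function has $\ell_1$ norm at most one, is bounded by $\eps$, and sums to zero if $r\ne r'$. By Lemma \ref{lem:distinct}, the sum $\Xi(\gamma,\iota)$ over placements of the remaining vertices satisfies $|\Xi(\gamma,\iota)|\le(D\eps)^{(d-2p)/2}$. We have
\begin{equation}\label{eq:rep}
T(\mP,J)=\pm\,x_J\Big(\prod_{\text{signal arcs of }\mP}s_{\rm mark}\Big)\sum_{\gamma,\iota}\sgn(\gamma)\,\Xi(\gamma,\iota)\,\Phi(\iota)\,W_\gamma W_\iota .
\end{equation}
Here $\Phi(\iota)$ is the product of $\phi_r(i)$ over the $2p$ ends $i$ of the noise segments, with $r$ the mark of the adjacent signal arc.

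The edge set of $(\gamma,\iota)$ splits uniquely into cycles and paths. It therefore comes from at most $(2h)^l\,2^pp!\le(2h)^lD^p$ pairs. On either side, the vector $\phi_r^2$ has Euclidean norm at most $\sqrt\eps$. Since $\|P\|=s_1$, a noise segment with $L$ arcs satisfies
\[
\sum_{i_0,\dots,i_L}\phi_r(i_0)^2\,\Omega_{i_0i_1}\cdots\Omega_{i_{L-1}i_L}\,\phi_{r'}(i_L)^2\le\eps s_1^L=\eps s_0^{2L},
\]
where the indices run over their prescribed sides. Applying \eqref{eq:orth} and \eqref{eq:cyc} to \eqref{eq:rep} gives
\[
\|T(\mP,J)\|_{L^2}\le(D\eps)^{(d-2p)/2}(D\eps)^{p/2}\,\omega(\mP)\,x_J\,(\sqrt D\nu)^l .
\]
This implies \eqref{eq:one}, because $p\le d/2$.

If $\mP$ is empty, all functions in $\Xi$ are probability vectors. Replacing $\Xi$ by $1$ in \eqref{eq:rep} produces $x_JZ_{k-|J|}$. Apply the same calculation to $\Xi-1$, using the second part of Lemma \ref{lem:distinct}, and sum over $J$. This gives
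\begin{equation}\label{eq:empty}
\Big\|\sum_JT(\emptyset,J)-\sum_{j=0}^ke_jZ_{k-j}\Big\|_{L^2}\le D^2\eps\,\Gamma_k .
\end{equation}

\medskip\noindent{\sc Step 4.} Fix $\mP$, and write $\omega(\mP)=\prod_a\omega_a$, where $\omega_a$ is the product over the $w$ arcs leaving layer $a$. Choose a layer that maximizes $\omega_a$, and let $J'$ be its set of nonzero marks. Then
\[
\omega(\mP)\le\omega_a^{2h}=x_{J'}\nu^{w-|J'|}.
\]
Every $J$ compatible with $\mP$ is disjoint from $J'$. So $J\mapsto J\cup J'$ is injective, and
\begin{equation}\label{eq:sumJ}
\sum_J\omega(\mP)\,x_J(\sqrt D\nu)^{k-w-|J|}\le\sum_Jx_{J\cup J'}(D\nu)^{k-|J\cup J'|}\le\Gamma_k .
\end{equation}
No ratio of singular values appears in this bound.

A pattern is determined by listing its segments cycle by cycle. For each segment, record its first layer, its mark, its length, and whether it ends a cycle. There are at most $2h\cdot(K_0+1)\cdot D\cdot2\le4D^2$ possible records. Hence at most $(4D^2)^d$ patterns have $d$ segments. A nonempty pattern has $d\ge2$, and $4D^{9/4}\eps^{1/4}\le1/2$ by assumption. By \eqref{eq:one} and \eqref{eq:sumJ},
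\[
\sum_{\mP\ne\emptyset}\sum_J\|T(\mP,J)\|_{L^2}\le\Gamma_k\sum_{d\ge2}(4D^{9/4}\eps^{1/4})^d\le32\,(D^9\eps)^{1/2}\,\Gamma_k .
\]
Adding \eqref{eq:empty} proves the lemma. \qed

\subsection{Proof of Proposition \ref{pro:time}}\label{app:time}

Here $D=O\{(\log n)^{3/4}\}$, so $D^{7D}=n^{o(1)}$. First delete the nodes of $\mR$ with fewer than two sampled neighbors, using $O(n+m)$ operations. This leaves $H$ unchanged, because $V_{a-1}$ and $V_{a+1}$ are disjoint. Colors are drawn only when a node is first visited. For each coloring and each $i\in V_1$, the entries $(H^k)_{ii}$, $k\le\Km$, are found by propagating a sparse vector from $i$ through $D$ layers. This proves the first bound.

The propagation from $i$ inspects, $O(D)$ times each, only edges $i'j$ whose end $i'\in\mS$ is within distance $D$ of $i$ in the reduced bipartite graph. Take a shortest path from $i$ to $i'$. If it contains $j$, then $i'j$ is its last edge. Otherwise, extend it through $j$ to another neighbor of $j$. In both cases, $i'j$ is one of the last two edges of a walk from $i$ that has distinct edges and even length at most $D+2$. Summed over $i$, the expected number of such walks of length $2t$ is at most $\one^\top(PP^\top)^t\one\le ns_1^{2t}$. Since $(\log n)^{D+2}=n^{o(1)}$, the second bound follows. \qed

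\subsection{Proof of Theorem \ref{the:lower}}\label{app:lower}

\noindent{\sc Step 1.} We first check the parameters. The unit vectors $f_1$ and $(\sigma_if_1(i))_i$ have inner product $z=\sum_i\sigma_if_1(i)^2$, which tends to zero uniformly on $\Sigma$. The nonzero eigenvalues of the first block of $\Omega^\sigma$ are therefore within factors $1\pm|z|$ of $\lambda$ and $\theta\lambda$. Each other block has the single nonzero eigenvalue $\lambda$. The two parts of the first group have $f_1^2$-mass $(1\pm z)/2$, so $\mu\le3\mu_0$ for large $N$. This proves the first claim. For uniform $\sigma$ we have $\E z^2\le\mu_0/N$, so $\Pr(\sigma\in\Sigma)\to1$.

\medskip\noindent{\sc Step 2.} Fix $\mS$, and let $\mathcal L$ be the likelihood ratio of the uniform mixture of the $\Omega^\sigma$ against $\Omega^0$. Write $f=f_1$, $\bar\rho=\max_{ij}\Omega^0_{ij}=o(1)$ and $\beta=\theta^2\lambda/(1-\bar\rho)$. For independent uniform $\sigma$ and $\sigma'$, the signs $\tau_i=\sigma_i\sigma_i'$ are independent and uniform. By independence of the edges,
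\[
\E_0\mathcal L^2=\E_\tau\prod_{ij\in E}\Big\{1+\frac{\theta^2\lambda f(i)f(j)}{1-\Omega^0_{ij}}\tau_i\tau_j\Big\}
\le\E_\tau\prod_{ij\in E}\{1+\beta f(i)f(j)\tau_i\tau_j\}.
\]
The inequality holds because every monomial in $\tau$ has nonnegative expectation. For large $N$, all factors on the right are nonnegative. Put
\[
X=\sum_{i\in\mS}f(i)\tau_i,\qquad Y=\sum_{j\in\mR}f(j)\tau_j,\qquad a=\sum_{i\in\mS}f(i)^2 .
\]
Let $\zeta$ be an independent standard normal variable. Using $1+y\le e^y$ and $\cosh y\le e^{y^2/2}$, we obtain
\[
\E_0\mathcal L^2\le\E e^{\beta X^2/2+\beta XY}\le\E e^{(\beta+\beta^2)X^2/2}
=\E e^{\sqrt{\beta+\beta^2}\,\zeta X}\le\{1-a(\beta+\beta^2)\}^{-1/2},
\]
provided that $a(\beta+\beta^2)<1$.

By \eqref{eq:mass}, $a=\{1+o_P(1)\}n/N$. Hence $a\beta^2\le1-\delta+o_P(1)$ and $a\beta=\sqrt a\sqrt{a\beta^2}=o_P(1)$. Apply Lemma \ref{lem:known}(a) to the event $\{\check K\ne K-1\}$, and average over $\mS$. Discarding the $\sigma\notin\Sigma$ costs $o(1)$, which completes the proof. \qed

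\section{Proofs of the consistency results}

\subsection{Proof of Theorems \ref{the:under}--\ref{the:over}}\label{app:cases}

\noindent{\sc Step 1.} We first make Lemma \ref{lem:main} uniform in $k$. Put $\Delta_k=T_k-\sum_je_jZ_{k-j}$. For $\mS$ in the high-probability event of Lemma \ref{lem:sample},
\[
\sum_{k\le\Km}\|\Delta_k\|_{L^2}^2/\Gamma_k^2=O(D^{10}\mu/n)=o(1).
\]
Also $D\to\infty$, and Chebyshev's inequality gives $\Pr\{|Z_l|>(D\nu)^l\mid\mS\}\le D^{-l}$ for $l\ge1$. Therefore
\begin{equation}\label{eq:good}
\max_k|\Delta_k|/\Gamma_k=o_P(1),\qquad |Z_l|\le(D\nu)^l\ \text{ for all $l\le\Km$, with high probability.}
\end{equation}

The same holds for $\wh T_k$. Indeed, by the Cauchy--Binet formula, $c_k$ is the sum \eqref{eq:T} restricted to $I_a\subset V_a$. Hence $h^{2hk}c_k$ has mean $T_k$ given $A$ and $\mS$. For a fixed coloring, repeat Steps 2--4 of Appendix \ref{app:main} with all placements restricted to the color classes, using only $|\Xi|\le1$. Each pattern then contributes at most $\Gamma_k$, and there are at most $2(4D^2)^D$ patterns. Since $h\le D/4$,
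\[
\|h^{2hk}c_k\|_{L^2}\le2D^{3D}\Gamma_k,\qquad\text{and so}\qquad
\|\wh T_k-T_k\|_{L^2}^2\le4D^{-D}\Gamma_k^2 .
\]
Thus $\max_k|\wh T_k-T_k|/\Gamma_k=o_P(1)$. The remaining steps use the statistics only through \eqref{eq:good}.

\medskip\noindent{\sc Step 2.} For $j<K_0$,
\begin{equation}\label{eq:ratio}
K_0e_{j+1}\ge(j+1)e_{j+1}=\sum_{|J|=j}x_J\sum_{r\notin J}x_r\ge x_{K_0}e_j .
\end{equation}
By Lemma \ref{lem:sample},
\begin{equation}\label{eq:gap}
\log(x_{K_0}/\nu)=\tfrac h2\{\log\kappa+o_P(1)\}.
\end{equation}
Assumption (A2) gives $\log D=o(h)$. So (A3) implies that $q=K_0D\nu/x_{K_0}$ is $o_P(1)$. For $k\le K_0$, inequality \eqref{eq:ratio} gives $\Gamma_k-e_k\le e_k\sum_{l\ge1}q^l$. By \eqref{eq:good}, $|T_k-e_k|\le\Gamma_k-e_k+|\Delta_k|$ with high probability. Hence
\begin{equation}\label{eq:Tk}
T_k=\{1+o_P(1)\}e_k\quad\text{uniformly in }k\le K_0 .
\end{equation}
The case $k=K_0$ is Theorem \ref{the:correct}.

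\medskip\noindent{\sc Step 3.} Write $\ell(k)=\log|T_k|-k\log\tau$, where $\tau=D^2|T_1|^{1/2}$. Since $\nu^2\le e_1\le K_0\nu^2$, we have $D^2\nu/2\le\tau\le D^3\nu$ with high probability. By \eqref{eq:ratio}--\eqref{eq:Tk}, with high probability, all $1\le k<K_0$ satisfy
\[
\ell(k+1)-\ell(k)\ge\log(x_{K_0}/\nu)-4\log D-o_P(1)\ge\tfrac h4\log\kappa .
\]
Summing over $k$ proves Theorem \ref{the:under}.

For $k>K_0$, we have $\Gamma_k=(D\nu)^{k-K_0}\Gamma_{K_0}$ and $\Gamma_{K_0}=\{1+o_P(1)\}T_{K_0}$. By \eqref{eq:good}, $|T_k|\le\{1+o_P(1)\}\Gamma_k$ uniformly in $k$. Consequently
\[
\ell(k)-\ell(K_0)\le(k-K_0)\log(2/D)+o_P(1)
\]
uniformly in $k>K_0$, which proves Theorem \ref{the:over}. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}\label{app:sharp}

In (i), every sequence of models from $\mathcal M(t)$ satisfies (A1)--(A3). Apply Corollary \ref{cor:cons} to a sequence whose error is within $1/N$ of the supremum.

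In (ii), choose $\delta\in(0,1/2)$ such that $n\le(1-2\delta)t$ for large $N$. Apply Theorem \ref{the:lower} with $K=2$, $\psi\equiv1$, $\theta=1/2$ and $\lambda=4\sqrt{(1-\delta)N/n}$. Then $\mu_0=1$ and $N/(\theta^4\lambda^2)=n/(1-\delta)$. The null model has $n_*=N/\lambda^2$, which is smaller. So $\Omega^0$ and all $\Omega^\sigma$ with $\sigma\in\Sigma$ belong to $\mathcal M(t)$ for large $N$. \qed

\subsection{Proof of Theorem \ref{the:sing}}\label{app:sing}

Condition on a set $\mS$ for which each community contains at least $cn/2$ nodes of $\mS$ and at least $cN/2$ nodes of $\mR$. Such sets have probability tending to one. Constants may depend on $c$ and $\wt B$. Put $Q=PP^\top$, whose entries are all of order $N\rho_N^2$, and let
\[
w_0=\one^\top Q\one\asymp n^2N\rho_N^2,\qquad \eta=\sqrt{n/w_0}+\sqrt{n/N}+1/n\to0 .
\]

\noindent{\sc Step 1.} We first bound $G-Q$ on rectangles. For $U,V\subset\mS$, write $\one_U^\top G\one_V=\sum_{j\in\mR}Y_j$. The $Y_j$ are independent, and $0\le Y_j\le d_j(d_j-1)$, where $d_j=\sum_{i\in\mS}A_{ij}$. The $r$th factorial moment of $d_j$ is at most $(\E d_j)^r$. Hence
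\[
\sum_j\E Y_j^2\le v:=CN\{(n\rho_N)^2+(n\rho_N)^4\}.
\]
Put $t=2\sqrt{nv}=O(\eta w_0)$ and $\Delta(U,V)=\one_U^\top(G-\E G)\one_V$. By Lemma \ref{lem:known}(b), $\Delta(U,V)\ge-t$ for all $U,V$, except with probability $4^ne^{-2n}$. By Chebyshev's inequality, $\Delta(\mS,\mS)\le t$, except with probability $1/(4n)$. On these events,
\[
\Delta(U,V)=\Delta(\mS,\mS)-\Delta(\mS\setminus U,\mS)-\Delta(U,\mS\setminus V)\le3t .
\]
The matrix $Q-\E G$ is the diagonal of $Q$, and its trace is $O(w_0/n)$. Thus
\[
\max_{U,V}|\one_U^\top(G-Q)\one_V|=O_P(\eta w_0).
\]
In particular, $w/w_0\to1$ and $\xi^5/\eta\to1$ in probability.

\medskip\noindent{\sc Step 2.} With high probability, the entries of $\bar M=n^2Q/w$ are bounded above and below by positive constants. So $\bar M$ lies in the convex set of Algorithm \ref{alg:sing}. The projection property and Lemma \ref{lem:known}(c) give
\[
\|\wh M-\bar M\|_F^2\le\langle n^2G/w-\bar M,\ \wh M-\bar M\rangle=O_P(\xi^4n^2).
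\]
We have $Q_{ii'}=N\rho_N^2\psi_i\psi_{i'}C_{g_ig_{i'}}$, where $C=\wt B\diag(\pi)\wt B$ and $\pi_k=N^{-1}\sum_{j\in\mR:\,g_j=k}\psi_j^2$. So the normalized $i$th row of $\bar M$ is a vector $z_{g_i}$ that depends only on $g_i$. The rows of $\bar M$ have norm of order $\sqrt n$, and therefore
\begin{equation}\label{eq:rows}
\sum_{i\in\mS}\|y_i-z_{g_i}\|^2=O_P(\xi^4n).
\end{equation}

The strict Cauchy--Schwarz inequality gives $C_{kl}^2<C_{kk}C_{ll}$ for $k\ne l$, so no two rows of $C$ are proportional. The angle between $z_k$ and $z_l$ is the angle between these rows in the inner product with weights $\pi'_r=n^{-1}\sum_{i\in\mS:\,g_i=r}\psi_i^2$. Both $\pi$ and $\pi'$ lie in a fixed compact subset of $(0,\infty)^{K_0}$. Hence $\|z_k-z_l\|$ is bounded away from zero for $k\ne l$.

\medskip\noindent{\sc Step 3.} Call $i$ \emph{good} if $\|y_i-z_{g_i}\|\le\xi$. By \eqref{eq:rows}, only $O_P(\xi^2n)$ nodes are not good. So, with high probability, every community contains good nodes and every good node is a core node. Moreover, every core node is within $2\xi$ of a good node, and hence within $3\xi$ of some $z_k$. Core nodes near the same $z_k$ are joined. Core nodes near different $z_k$ are not joined, because $\xi=o_P(1)$. Thus $\wt K=K_0$ with high probability. \qed

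\subsection{Proof of Proposition \ref{pro:bic}}\label{app:bic}

Write $\rho=\rho_N$. Split $\mS$ into two fixed halves, and label $\mR$ by majority, with any rule for ties. Take $B_{11}=B_{22}=\rho(1+\eta)$ and $B_{12}=\rho(1-\eta)$, where $\eta=(2\pi n\rho)^{-1/2}\to0$. Let $\sigma_{ij}=1$ if $i$ and $j$ have the same label, and $\sigma_{ij}=-1$ otherwise. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the log-likelihood ratio against the true model is at least
\[
\frac\eta{1-\rho}\sum_{ij\in E}\sigma_{ij}(A_{ij}-\rho)-\eta^2\sum_{ij\in E}A_{ij}-\frac{\eta^2\rho^2|E|}{(1-\rho)^2}.
\]
As $|E|\sim Nn$, the last two terms together equal $-\{1/(2\pi)+o_P(1)\}N$. In the first term, the pairs inside $\mS$ have deterministic signs and contribute $O_P(\sqrt n)$.

A node $j\in\mR$ contributes $\eta|Y_j|/(1-\rho)$ to the first term, where $Y_j$ is the difference between its numbers of edges to the two halves. The $Y_j$ are independent and identically distributed, with mean zero and variance $n\rho(1-\rho)\to\infty$. The central limit theorem and uniform integrability give $\E|Y_j|\sim\sqrt{2n\rho/\pi}$. By Chebyshev's inequality, these nodes contribute $\{1/\pi+o_P(1)\}N$ in total. So the log-likelihood ratio is at least $\{1/(2\pi)-o_P(1)\}N$.

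For $K=1$, the maximized log-likelihood ratio is at most $|E|(\wh\rho-\rho)^2/\{\rho(1-\rho)\}=O_P(1)$, where $\wh\rho$ is the observed density. The two penalties differ by $n\log2+\log|E|=o(N)$, and the claim follows. \qed

\end{document}
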